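# Mixing rates and sample size in High Dimension, Low Sample Size asymptotics of PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The High Dimension, Low Sample Size (HDLSS) theory of principal component analysis (PCA) often assumes that the principal component scores have bounded fourth moments and are ρ-mixing in some order, at no specified rate. Which rates keep the theory valid when the sample size $n$ grows but stays small relative to the dimension $d$? For a fixed number of spikes and bounded noise eigenvalues with sum of order $d$, we show that the boundary formulas for sample eigenvalues and canonical angles hold for all such models and all $n=o(d)$ if and only if $\sum_k\rho(k)/k<\infty$. Suppose instead that the partial sums $R(d)$ of this series diverge. Then the formulas hold for $n\le d\,e^{-(2/\pi+\epsilon)R(d)}$. For $n\ge d\,e^{-(1/\pi-\epsilon)R(d)}$ they can fail, and PCA can be strongly inconsistent even though the spikes are of larger order than $d/n$. For such rates, fixed $n$ and equal noise eigenvalues, the worst mean squared error of the geometric representation is $d^{-1}e^{(2/\pi+o(1))R(d)}$. This rests on determining the sharp constant, $2/\pi$, in the growth of variances of ρ-mixing sums.

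*Keywords:* Principal Component Analysis, high dimension low sample size, ρ-mixing, geometric representation, canonical angles, spiked covariance model

## 1. Introduction

Principal component analysis (PCA) is routinely applied when the dimension $d$ is far larger than the sample size $n$. Its behavior in this High Dimension, Low Sample Size (HDLSS) situation has a geometric explanation. Once the few leading directions are removed, the observations lie near the vertices of a regular simplex ([2], [3]), so the noise adds the same amount to every sample eigenvalue.

Jung, Sen and Marron [1] used this picture to describe the boundary between consistency and strong inconsistency. With $n$ fixed and $m$ eigenvalues of order $d$, they showed that the canonical angles $\theta_1\ge\dots\ge\theta_m$ between the sample and population PC spaces behave as

$$\sin^2\theta_{m+1-i}\approx\frac1{1+\varphi_i},\tag{1}$$

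where $\varphi_i$ is the $i$th signal to noise ratio realized in the sample. The scores need only have bounded fourth moments and be ρ-mixing under some permutation. The coefficients $\rho(k)$ may tend to zero arbitrarily slowly, and later work uses the same condition ([4], [5]). Remark 2 of [1] conjectures that similar conclusions hold when $d$ and $n$ grow together with $d\gg n$. Does the mixing rate, which plays no role in the limits for fixed $n$, restrict how large a low sample size may be? We show that it does.

Joint limits have been studied mostly for independent scores, where the boundary lies at spikes of order $d/n$ ([6], [7]). The recent nonasymptotic treatment [8] assumes independent sub-Gaussian scores, and lists dependence and sharper control in $n$ as open problems. Dependent scores are allowed in [9], at the price of a larger sample size. These results do not say which mixing rates are needed.

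The answer depends on

$$R(d)=\sum_{k=1}^d\frac{\rho(k)}k .$$

In Section 2 we state that, for bounded noise eigenvalues with sum of order $d$, (1) holds in all models with $n=o(d)$ exactly when $R$ is bounded. When $R$ is unbounded, the largest sample size for which it is guaranteed lies between

$$d\exp\{-(2/\pi+o(1))R(d)\}\quad\text{and}\quad d\exp\{-(1/\pi-o(1))R(d)\}.\tag{2}$$

We do not close the gap between these two constants. The proofs are in Section 3. For fixed $n$ and equal noise eigenvalues there is no gap: Section 4 finds the worst-case error of the geometric representation with the exact constant $2/\pi$.

Boundedness of $R$ is Ibragimov's condition $\sum_j\rho(2^j)<\infty$ from central limit theory [10]. Variance bounds for ρ-mixing sums with a factor $\exp\{CR(d)\}$ are classical ([11], [12], [13]), and the examples of [14] show that this series matters for the central limit theorem. To our knowledge, neither the sharp value of $C$ nor the necessity of the condition for PCA has been established before. Our upper bound also uses Tikhomirov's theorem [15] on heavy-tailed random matrices.

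## 2. Range of sample sizes in the spiked model

Let $X=[X_1,\dots,X_n]$ have independent and identically distributed columns in $\mathbb R^d$, with mean zero and covariance matrix $U\Lambda U'$. Here $U=[u_1,\dots,u_d]$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d>0$. All quantities, including $n$ and the distribution, may depend on $d$. The standardized scores of one observation are $z=\Lambda^{-1/2}U'X_1$. They are uncorrelated with unit variance. The $i$th row of $\Lambda^{-1/2}U'X$ is denoted by $Z_i'$.

A *mixing rate* is a non-increasing sequence $\rho(k)\in[0,1]$, $k\ge1$, tending to zero. A finite sequence $(\xi_i)$ *mixes at rate* $\rho$ if

$$|\mathrm{Cov}(f,g)|\le\rho(k)\sqrt{\mathrm{Var}f\;\mathrm{Var}\,g}$$

for all $t$, $k$ and all square-integrable functions $f$ of $(\xi_i)_{i\le t}$ and $g$ of $(\xi_i)_{i\ge t+k}$. Fix a mixing rate $\rho$, a number $\kappa\ge2$ and an integer $m\ge1$. The assumptions are the following.

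**(c1)** For each $d$, $Ez_i^4\le\kappa$ for all $i$, and some permutation of $(z_1,\dots,z_d)$ mixes at rate $\rho$.

**(c2)** $\lambda_{m+1}$ is bounded, and $T_d=\sum_{i>m}\lambda_i$ satisfies $T_d/d\to\tau^2>0$.

Condition (c1) is that of [1] with the rate made explicit. Condition (c2) leaves the spikes $\lambda_1,\dots,\lambda_m$ free. More general noise eigenvalues are covered by Theorem 3.

Let $\hat\lambda_i$ and $\hat u_i$ be the eigenvalues and eigenvectors of $S=n^{-1}XX'$. Let $\theta_1\ge\dots\ge\theta_m$ be the canonical angles between $\mathrm{span}\{\hat u_1,\dots,\hat u_m\}$ and $\mathcal L=\mathrm{span}\{u_1,\dots,u_m\}$. The scaled dual covariance matrix splits into signal and noise:

$$\frac{X'X}{T_d}=H+N,\qquad H=\frac1{T_d}\sum_{i\le m}\lambda_iZ_iZ_i',\qquad N=\frac1{T_d}\sum_{i>m}\lambda_iZ_iZ_i'.$$

Write $\varphi_1\ge\dots\ge\varphi_n$ for the eigenvalues of $H$, so that $\varphi_i=0$ for $i>m$. Put $\delta=\|N-I_n\|$, where $\|\cdot\|$ is the operator norm. Limits of random quantities are in probability as $d\to\infty$.

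**Theorem 1.** *Call a sequence of models admissible if it satisfies (c1), (c2) and $m<n=o(d)$. The following are equivalent.*

*(a) $\sum_k\rho(k)/k<\infty$.*

*(b) In every admissible sequence, $\delta\to0$.*

*(c) In every admissible sequence, $\max_{i\le n}|n\hat\lambda_i/T_d-1-\varphi_i|\to0$.*

*(d) In every admissible sequence, $(1+\varphi_i)\sin^2\theta_{m+1-i}\to1$ for $i=1,\dots,m$.*

*(e) In every admissible sequence with $n\to\infty$ and $n\lambda_m/d\to\infty$, $\theta_1\to0$.*

For fixed $n$ and $\lambda_i=\sigma_i^2d$, the limits in (c) and (d) give the eigenvalue and canonical angle limits of [1]. The next theorem describes what happens when the series diverges.

**Theorem 2.** *Suppose that $R(d)\to\infty$, and let $\epsilon>0$.*

*(i) The conclusions in (b)–(e) hold for every admissible sequence with $n\le d\exp\{-(2/\pi+\epsilon)R(d)\}$.*

*(ii) Let $n=o(d)$ satisfy $n\ge d\exp\{-(1/\pi-\epsilon)R(d)\}$, and let $\lambda_{m+1}=\dots=\lambda_d=\tau^2$. There are score distributions satisfying (c1) for which*

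$$n\hat\lambda_{m+1}/d\to\infty$$

*whatever the spikes are. For the same distributions there are spikes with $n\lambda_m/d\to\infty$ for which all the canonical angles tend to $\pi/2$.*

For example, let $\rho(k)\sim a/\log k$. Then $R(d)\sim a\log\log d$, and the two sample sizes in (2) are $d/(\log d)^{2a/\pi+o(1)}$ and $d/(\log d)^{a/\pi-o(1)}$. If $\rho(k)=O((\log k)^{-b})$ with $b>1$, every $n=o(d)$ is allowed. Since $R(d)=o(\log d)$ for every mixing rate, sample sizes $n\le d^\gamma$ with $\gamma<1$ are always allowed.

*Remark* 1. The first statement of (ii) applies to $\lambda_i=\sigma_i^2d$. Thus the conjecture of [1], read as including its limit for the noise eigenvalues, holds for all admissible sequences exactly when the series converges. The failure depends on having few moments. With bounded eighth moments, any rate suffices (Remark 2).

## 3. Limits under a general mixing rate

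We first reduce the behavior of PCA to the size of $\delta$. We then bound $\delta$, and finally construct the distributions in Theorem 2(ii). Throughout, $|\cdot|$ is the Euclidean norm of a vector and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

### 3.1. Eigenvalues and canonical angles

Let $A$ consist of the first $m$ rows of $T_d^{-1/2}U'X$, and let $Y=[y_1,\dots,y_n]$ consist of the other rows. Then $H=A'A$ and $N=Y'Y$. The following deterministic bounds need no gaps between the spikes.

**Proposition 1.** *For $i\le n$, $|n\hat\lambda_i/T_d-1-\varphi_i|\le\delta$. If $\delta<1$, then for $i\le m$,*

$$\frac{1-\delta}{1+\varphi_i-\delta}\le\sin^2\theta_{m+1-i}\le\frac{1+\delta}{1+\varphi_i-\delta}.$$

*Proof.* The numbers $n\hat\lambda_i/T_d$ are the eigenvalues of $H+N$, so the first claim is Weyl's inequality.

Let the columns of $V$ be the first $m$ eigenvectors of $H+N$. The sample PC space consists of the vectors $XVx$, $x\in\mathbb R^m$. The squared cotangent of the angle between $XVx$ and $\mathcal L$ is $x'V'HVx/x'V'NVx$. By the Courant–Fischer theorem, $\cot^2\theta_{m+1-i}$ is the $i$th largest generalized eigenvalue of this pair of quadratic forms.

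The eigenvalues of $V'NV$ lie in $[1-\delta,1+\delta]$. The $i$th eigenvalue of $V'HV$ is at most $\varphi_i$ by interlacing. It is at least $\varphi_i-2\delta$, because $V'HV=\mathrm{diag}(n\hat\lambda_j/T_d)-V'NV$. Hence

$$\frac{\varphi_i-2\delta}{1+\delta}\le\cot^2\theta_{m+1-i}\le\frac{\varphi_i}{1-\delta}.$$

Adding one and taking reciprocals gives the result. □

### 3.2. Variances of mixing sums

Let $L(d)$ be the smallest constant such that

$$\mathrm{Var}\sum_i\xi_i\le L(d)\sum_i\mathrm{Var}\,\xi_i$$

for every square-integrable sequence of length at most $d$ that mixes at rate $\rho$. The function $L$ is non-decreasing and $1\le L(d)\le d$.

**Proposition 2.** *For each $\epsilon>0$ there is $C=C(\rho,\epsilon)$ such that $L(d)\le C\exp\{(2/\pi+\epsilon)R(d)\}$ for all $d$.*

The usual argument halves the sequence repeatedly. We instead divide it into many blocks at each step, and treat these together by the device that Landau [16] used for partial sums of bounded power series.

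**Lemma 1.** *Let $B_1,\dots,B_{K+1}$ be centered and square integrable. Suppose that, for each $s$, any linear combinations of $B_1,\dots,B_s$ and of $B_{s+1},\dots,B_{K+1}$ have correlation at most $h$ in absolute value. Put $G=2+\pi^{-1}\log K$. If $2hG<1$, then*

$$\Big\|\sum_aB_a\Big\|_2^2\le(1-2hG)^{-1}\sum_a\|B_a\|_2^2.$$

*Proof.* Let $\Gamma\le K+1$ be the smallest constant with $\|\sum x_aB_a\|_2^2\le\Gamma\sum x_a^2\|B_a\|_2^2$ for all real $x_a$. Let $c_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-t)^{-1/2}$. Then $c_j^2\le1/(\pi j)$ for $j\ge1$, so $\sum_{j<K}c_j^2\le G$. Squaring the series gives $\sum_{s=a}^{b-1}c_{s-a}c_{b-1-s}=1$ for $a<b$. Therefore

$$\begin{aligned}\sum_{a<b}x_ax_b\,EB_aB_b&=\sum_{s=1}^KE\Big(\sum_{a\le s}c_{s-a}x_aB_a\Big)\Big(\sum_{b>s}c_{b-1-s}x_bB_b\Big)\\&\le h\Gamma\sum_{s=1}^K\Big(\sum_{a\le s}c_{s-a}^2x_a^2\|B_a\|_2^2\Big)^{1/2}\Big(\sum_{b>s}c_{b-1-s}^2x_b^2\|B_b\|_2^2\Big)^{1/2}\\&\le h\Gamma G\sum_ax_a^2\|B_a\|_2^2,\end{aligned}$$

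where the last step is the Cauchy–Schwarz inequality in $s$. Thus $\Gamma\le1+2hG\Gamma$. □

*Proof of Proposition 2.* Fix $K\ge2$ and positive integers $g<\ell$. Consider a centered sequence of length at most $K\ell$ that mixes at rate $\rho$, with $\sum\mathrm{Var}\,\xi_i=1$. Remove the indices in $g$ cyclically consecutive residue classes modulo $\ell$. By averaging over the $\ell$ choices, we can arrange that the removed variances sum to at most $g/\ell$.

The removed indices form at most $K+1$ runs of length at most $\ell$. The sum of the removed terms therefore has variance at most $(K+1)L(\ell)g/\ell$. The remaining indices also form at most $K+1$ such runs, and the sums over these runs satisfy Lemma 1 with $h=\rho(g)$. Hence, if $2G\rho(g)<1$,

$$\sqrt{L(K\ell)}\le\sqrt{L(\ell)}\Big\{(1-2G\rho(g))^{-1/2}+\sqrt{(K+1)g/\ell}\Big\}.$$

Take $\ell=K^j$ and $g=g_j=\lceil K^j/j^4\rceil$, and fix $\eta\in(0,1)$. For all large $j$,

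$$\log\frac{L(K^{j+1})}{L(K^j)}\le(2+\eta)G\rho(g_j)+2\sqrt{(K+1)g_j/K^j}.$$

The last term is summable in $j$. Since $g_j/g_{j-1}\to K$ and $\rho$ is non-increasing, for all large $j$ we also have

$$R(g_j)-R(g_{j-1})\ge(1-\eta)\rho(g_j)\log K.$$

If $K^{J-1}<d\le K^J$, summing up to $j=J-1$ gives

$$\log L(d)\le C+\frac{(2+\eta)G}{(1-\eta)\log K}R(d).$$

The coefficient of $R(d)$ tends to $2/\pi$ as $K\to\infty$ and $\eta\to0$. □

### 3.3. The dual covariance matrix of the noise

The next bound does not require (c2). It involves the noise eigenvalues only through $r=T_d/\lambda_{m+1}$. The $\epsilon_{m+1}$-condition of [1] is equivalent to $r\to\infty$, since $r^{-2}\le\sum_{i>m}\lambda_i^2/T_d^2\le r^{-1}$.

**Theorem 3.** *Under (c1), there is $C=C(\rho,\kappa)$ such that for all $n$ and $d>m$,*

$$E\delta\le C\left(\sqrt{\frac{nL(d)}r}+\frac nr\right).$$

Two lemmas are used in the proof. The first is a bisection argument of the kind used in [10] and [11], and it holds for every mixing rate.

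**Lemma 2.** *Let $(\xi_i)$ be centered and mix at rate $\rho$. Suppose that $\|\xi_i\|_4\le\sigma$ for all $i$, and $\|\sum a_i\xi_i\|_2\le\sigma|a|$ for all $a$. If $\rho(k)\le1/200$, then $\|\sum a_i\xi_i\|_4\le13\sqrt k\,\sigma|a|$ for all $a$.*

*Proof.* Take $\sigma=1$, and let $\Gamma$ be the maximum of $\|\sum a_i\xi_i\|_4$ over $|a|=1$. We may assume $\Gamma^4\ge200$. For a maximizing $a$, let $j$ be the first index with $\sum_{i\le j}a_i^2\ge1/2$. Put $P=\sum_{i<j}a_i\xi_i$ and $Q=\sum_{i\ge j+k}a_i\xi_i$. Both have second moment at most $1/2$ and fourth moment at most $\Gamma^4/4$. By mixing,

$$EP^2Q^2\le\frac14+\frac{\Gamma^4}{800}\le\frac{\Gamma^4}{400}.$$

The Cauchy–Schwarz inequality bounds $|EP^3Q|$ and $|EPQ^3|$ by $\Gamma^4/40$. Hence $E(P+Q)^4\le0.715\,\Gamma^4\le(0.92\,\Gamma)^4$. The sum of the omitted terms has $L_4$ norm at most $\sqrt k$, so $\Gamma\le0.92\,\Gamma+\sqrt k$. □

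The second lemma is deduced from [15] in Appendix A.

**Lemma 3.** *Let $y_1,\dots,y_n$ be independent copies of a centered vector $y$ with $\|v'y\|_4\le s|v|$ for all $v$. Let $O$ be their Gram matrix with its diagonal set to zero. Then, for an absolute constant $C$,*

$$E\|O\|\le C\Big\{\big(ns^2\,E\max_i|y_i|^2\big)^{1/2}+ns^2\Big\}.$$

*Proof of Theorem 3.* The diagonal entries $|y_i|^2$ of $N$ have mean one. Functions of the individual scores mix at the same rate as the scores, so

$$\mathrm{Var}|y_1|^2\le\kappa L(d)\sum_{i>m}\lambda_i^2/T_d^2\le\kappa L(d)/r.\tag{3}$$

Thus $D=E\max_i\big||y_i|^2-1\big|$ is at most $\sqrt{\kappa nL(d)/r}$. Since the scores are uncorrelated, Lemma 2 applies to them with $\sigma=\kappa^{1/4}$. Lemma 3 then applies with $s^2=C/r$, and gives

$$E\delta\le D+C\Big\{\sqrt{(1+D)n/r}+n/r\Big\}\le C'\Big(D+\sqrt{n/r}+n/r\Big).\tag{4}$$

The result follows because $L(d)\ge1$. □

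*Proof of Theorem 2(i) and of the implications from (a) in Theorem 1.* Under (c2), $r$ is of order $d$. In either case Proposition 2 gives $nL(d)/d\to0$, so $\delta\to0$ by Theorem 3. Proposition 1 turns this into the conclusions of (c) and (d).

If $n\to\infty$, Chebyshev's inequality gives $n^{-1}(Z_i'Z_j)_{i,j\le m}\to I_m$. Therefore $\varphi_m\ge(1-o_p(1))n\lambda_m/T_d$, and the conclusion of (d) implies that of (e). □

*Remark* 2. Suppose also that $Ez_i^8$ is uniformly bounded. Lemma 2 then applies to $z_i^2-1$ with $\sigma^2=CL(d)$, which gives $D^4\le CnL(d)^2/r^2$. Since $L(d)=d^{o(1)}$, (4) shows that $\delta\to0$ in every such admissible sequence, whatever the mixing rate.

### 3.4. Strong inconsistency under slow mixing

By (4), a failure has to come from the lengths of the observations. We let large scores occur in rare clusters. A cluster of $k$ scores with squares of order $d/k$ changes $|y_i|^2$ by a constant amount, and four moments allow such a cluster to occur with probability of order $k/d$. The difficulty is to make clusters large while keeping their two sides weakly correlated across every gap. The following lemma, proved in Appendix B, does this.

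**Lemma 4.** *For each $\eta\in(0,1)$ there is $c=c(\rho,\eta)>0$ with the following property. For every large $d'$ there are $\ell\le d'$ and a finite measure $\nu$ on the nonempty subsets $\mathcal C$ of $\{1,\dots,\ell\}$ such that:*

*(i) $\nu\{\mathcal C:i\in\mathcal C\}=1$ for each $i\le\ell$.*

*(ii) If $f$ is a function of $\mathcal C\cap[1,t]$ and $g$ is a function of $\mathcal C\cap[t+k,\ell]$, each vanishing when its argument is empty, then*

$$\Big|\int fg\,d\nu\Big|\le\rho(k)\,\|f\|_{L_2(\nu)}\|g\|_{L_2(\nu)}.$$

*(iii) For some integer $k_*\le\ell$,*

$$Q:=k_*^2\,\nu\{\#\mathcal C\ge k_*\}\ge c\,d'\exp\{(1-\eta)^2R(d')/\pi\}.$$

We also use the Csáki–Fischer theorem (see [17]). It says that when independent pairs of σ-fields are joined, the maximal correlation of the joined pair is the largest of the separate maximal correlations. In particular, attaching independent random signs, or adding independent coordinates, preserves a mixing rate.

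*Proof of Theorem 2(ii).* Apply Lemma 4 with $d'=d-m$, where $\eta$ is so small that $(1-\eta)^2/\pi>1/\pi-\epsilon$. Then

$$M=(nQ/d^2)^{1/4}\to\infty.$$

Put $a=Md/k_*$, which is at least one for large $d$. Let $\Pi$ be a Poisson process of sets with intensity $a^{-2}\nu$, and let $\xi_i$ count the sets of $\Pi$ that contain $i$. Each $\xi_i$ is Poisson with mean $a^{-2}$.

We first check that $(\xi_i)$ mixes at rate $\rho$. The Wiener–Itô decomposition [18, Ch. 18] identifies the centered square-integrable functions of $\Pi$ with the orthogonal sum, over $j\ge1$, of the $j$th symmetric tensor powers of $L_2(a^{-2}\nu)$. Let $P_-$ and $P_+$ be the projections onto the two classes of functions in Lemma 4(ii).

The nonempty traces of the sets of $\Pi$ on $[1,t]$ form a Poisson process, whose own decomposition consists of the tensor powers of the range of $P_-$. Conditioning on these traces therefore acts as $P_-^{\otimes j}$ on the $j$th summand. The same holds for $[t+k,\ell]$ and $P_+$. The maximal correlation of the two trace processes is thus at most $\sup_{j\ge1}\|P_+P_-\|^j\le\rho(k)$. These processes determine $(\xi_i)_{i\le t}$ and $(\xi_i)_{i\ge t+k}$.

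With independent symmetric signs $\varepsilon_1,\dots,\varepsilon_d$, define

$$z_{m+i}=\varepsilon_{m+i}\sqrt{1-a^{-1}+a\xi_i},\qquad i=1,\dots,\ell,$$

and put $z_j=\varepsilon_j$ for all other $j$. The scores are centered and uncorrelated, with $Ez_j^2=1$ and $Ez_j^4\le2$. Hence (c1) holds.

Call an observation *long* if its Poisson process contains a set with at least $k_*$ elements. A long observation has $|y_i|^2\ge ak_*/(d-m)\ge M$. Each observation is long with probability

$$1-\exp\{-Q/(ak_*)^2\}=1-\exp(-M^2/n).$$

Since $M\to\infty$ and $n\ge d^{1-o(1)}\to\infty$, there are at least $m+1$ long observations with probability tending to one. By Lemma 2,

$$E\max_{i\ne j}(y_i'y_j)^4\le Cn^2d^{-2}E|y_1|^4\le2Cn^2d^{-2}\to0.$$

So, with probability tending to one, $N$ has a principal submatrix of order $m+1$ whose eigenvalues are all at least $M/2$. As $H$ is nonnegative definite, interlacing gives

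$$n\hat\lambda_{m+1}/T_d\ge M/2.\tag{5}$$

This proves the first assertion.

For the second, take $\lambda_1=\dots=\lambda_m=\sqrt M\,T_d/n$. These exceed $\tau^2$ for large $d$, and $n\lambda_m/d\to\infty$. The first $m$ scores are signs, so for $i,j\le m$,

$$\hat\lambda_i(u_j'\hat u_i)^2\le u_j'Su_j=\lambda_1.$$

On the event (5) it follows that

$$\sum_{i=1}^m\cos^2\theta_i=\sum_{i,j\le m}(u_j'\hat u_i)^2\le\frac{2m^2}{\sqrt M}\to0.\qquad\square$$

*Completion of the proof of Theorem 1.* Section 3.3 showed that (a) implies (b), that (b) implies (c) and (d), and that (d) implies (e). If (a) fails, Theorem 2(ii) with $n=\lceil d\exp\{-R(d)/(2\pi)\}\rceil$ gives an admissible sequence that violates both (c) and (e). □

## 4. Accuracy of the geometric representation

The vectors $y_i$ are the scaled projections of the data onto $\mathcal L^\perp$. They are orthonormal, and so form the regular simplex of the geometric representation, when $\delta=0$. For fixed $n$ and equal noise eigenvalues, $\delta\to0$ under any mixing rate. The rate determines how fast.

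**Theorem 4.** *Suppose that $R(d)\to\infty$. Then*

$$L(d)=\exp\{(2/\pi+o(1))R(d)\}.$$

*If also $n$ is fixed and $\lambda_{m+1}=\dots=\lambda_d$, then*

$$\sup E\delta^2=d^{-1}\exp\{(2/\pi+o(1))R(d)\},$$

*where the supremum is over the score distributions in dimension $d$ that satisfy (c1).*

The lower bounds come from a Gaussian moving average. As in Helson and Sarason [19], its mixing coefficients are controlled by the phase of its transfer function. The variance of its sums is controlled by the modulus at zero.

*Proof.* The upper bound on $L$ is Proposition 2. Each off-diagonal entry of $N$ has second moment $1/(d-m)$. Bounding $\delta$ by the Frobenius norm and using (3) gives $E\delta^2\le\{\kappa nL(d)+n^2\}/(d-m)$, which is the other upper bound.

For the lower bounds, define

$$\psi_j(\omega)=\sum_{2^{j-1}\le p<2^j}\frac1{p^2}\sum_{x=1}^pe^{\mathrm ix\omega},\qquad|\omega|\le\pi.$$

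This polynomial has nonnegative coefficients and degree less than $2^j$. It satisfies

$$\psi_j(0)\ge\log2,\qquad|\psi_j(\omega)|\le\min\{1,\,2^{1-j}\pi/|\omega|\}.\tag{6}$$

For $0<\omega\le\pi$ we have

$$\sum_{x=1}^p\sin x\omega=\frac12\cot\frac\omega2\,(1-\cos p\omega)+\frac12\sin p\omega,\qquad\sum_{p\ge1}\frac{1-\cos p\omega}{p^2}=\frac{\pi\omega}2-\frac{\omega^2}4.$$

Since $0\le\frac12\cot(\omega/2)\le1/\omega$, these identities and symmetry give, for all $\omega$,

$$\sum_{j\ge j_0}|\mathrm{Im}\,\psi_j(\omega)|\le\pi/2+2^{1-j_0}.\tag{7}$$

Fix $\eta\in(0,1/6)$ and put $h_j=(1-\eta)\rho(2^{j+1})/\pi$. Choose $j_0$ so large that

$$h_{j_0}\le\eta,\qquad\frac{(1-\eta)(\pi/2+2^{1-j_0})}{1-h_{j_0}}\le\frac\pi2.$$

Let $d'=d-m$, and define $J$ by $2^{J+2}\le d'<2^{J+3}$. Let $(G_t)$ be the centered stationary Gaussian sequence with spectral density $|b|^2/(2\pi)$, where

$$b=\prod_{j=j_0}^J(1+h_j\psi_j).$$

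We show that $(G_t)$ mixes at rate $\rho$. Given $k$, write $b=b_1b_2$, where $b_1$ collects the factors with $2^{j+1}\le k$. Then $b_1$ has degree less than $k$, and every factor of $b_2$ has $h_j\le(1-\eta)\rho(k)/\pi$. From $|\arg(1+h_j\psi_j)|\le h_j|\mathrm{Im}\,\psi_j|/(1-h_j)$ and (7), we get $|\arg b_2|\le\rho(k)/2$. Consequently

$$\big||b_2|^2-b_2^2\big|\le\rho(k)|b_2|^2.$$

Consider finite sums $F_1=\sum_{t\le0}x_tG_t$ and $F_2=\sum_{t\ge k}w_tG_t$, and put $x(\omega)=\sum x_te^{\mathrm it\omega}$ and $w(\omega)=\sum w_te^{\mathrm it\omega}$. The polynomial $\bar xw|b_1|^2b_2^2$ has only positive frequencies, so its integral vanishes. Therefore

$$|EF_1F_2|=\frac1{2\pi}\Big|\int\bar xw\,|b_1|^2\big(|b_2|^2-b_2^2\big)\,d\omega\Big|\le\rho(k)\|F_1\|_2\|F_2\|_2.$$

For jointly Gaussian families, the maximal correlation equals the supremum over linear functions [20]. Hence $(G_t)$ mixes at rate $\rho$.

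Next we bound the variances. By (6), $\sum_j|\psi_j(\omega)|\le2+\log_2(2\pi/|\omega|)$. Since $h_j\le1/6$, this gives $|b(\omega)|^2\le C|\omega|^{-1/2}$, so $\mathrm{Var}\,G_t$ is bounded uniformly in $d$. The autocovariances are nonnegative, vanish beyond lag $d'/2$, and sum over all lags to $b(0)^2$.

Put $\xi_t=\mathrm{sign}(G_t)$. By the arcsine formula, $E\xi_s\xi_t\ge(2/\pi)\,\mathrm{corr}(G_s,G_t)$. It follows that

$$\mathrm{Var}\sum_{t=1}^{d'}\xi_t\ge c\,d'\,b(0)^2.$$

By (6) and the monotonicity of $\rho$,

$$\log b(0)\ge(1-\eta)\log2\sum_{j=j_0}^Jh_j\ge\frac{(1-\eta)^2}\pi R(d)-C.$$

As $\eta$ is arbitrary, this proves the lower bound on $L(d)$.

Finally, take $z_{m+t}=\varepsilon_{m+t}\sqrt{1+\xi_t}$ for $t\le d'$ and $z_j=\varepsilon_j$ for $j\le m$, with independent symmetric signs. These scores satisfy (c1), and

$$E\delta^2\ge\mathrm{Var}|y_1|^2\ge c\,b(0)^2/d'.\qquad\square$$

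## Appendix A. The off-diagonal part of the Gram matrix

We prove Lemma 3 by the decoupling argument for matrices with independent columns in [21]. Using the first of the following two results avoids the logarithmic factor that appears there.

- *Tikhomirov* [15, Theorem 3]. Let $W$ be an $n\times n$ matrix with independent and identically distributed centered columns $w_i$. Suppose that these have identity covariance and $E(v'w_i)^4\le B$ for all unit vectors $v$. There are $K_1,K_2$ depending only on $B$ such that, for $n\ge K_1$, $\|W\|\le K_2\max_i|w_i|$ with probability at least $1-4/n$.
- *Hoffmann-Jørgensen* [22, Proposition 6.8]. Let $S_k$ be the partial sums of finitely many independent random elements $V_i$ of a Banach space. If $P(\max_k\|S_k\|>t)\le1/8$, then $E\max_k\|S_k\|\le8E\max_i\|V_i\|+8t$.

We first claim that if the $n\times n$ matrix $W$ has independent and identically distributed centered columns with $\|v'w_i\|_4\le\sigma|v|$ for all $v$, then

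$$E\|W\|^2\le C\big(E\max_i|w_i|^2+n\sigma^2\big).\tag{A.1}$$

This is immediate for bounded $n$, so let $n$ be large, and scale to $\sigma=1$. Put $\tilde w_i=w_i+g_i$, where the $g_i$ are independent centered Gaussian vectors with covariance $I_n-\mathrm{Cov}(w_1)$. Tikhomirov's theorem applies to the $\tilde w_i$ with $B=81$. Together with Markov's inequality, it gives

$$P\Big(\Big\|\sum_i\tilde w_i\tilde w_i'\Big\|>16K_2^2\,E\max_i|\tilde w_i|^2\Big)\le\frac1{16}+\frac4n\le\frac18.$$

The summands are nonnegative definite, so the full sum has the largest norm among the partial sums. The Hoffmann-Jørgensen inequality yields $E\|\tilde W\|^2\le CE\max_i|\tilde w_i|^2$. Jensen's inequality gives $E\|W\|^2\le E\|\tilde W\|^2$. Each $|g_i|^2$ has mean at most $n$ and variance at most $2n$, so $E\max_i|g_i|^2\le3n$. This proves (A.1).

Now let $Y=[y_1,\dots,y_n]$ be as in Lemma 3, and let $\tilde Y$ be an independent copy. Let $P$ be a diagonal matrix with independent Bernoulli$(1/2)$ entries. Then $O=4E_P\{PY'Y(I_n-P)\}$. Given $P$, the matrices $YP$ and $Y(I_n-P)$ are independent, so

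$$E\|O\|\le4E\|\tilde Y'Y\|.$$

Given $\tilde Y$, the columns $w_i=\tilde Y'y_i$ satisfy (A.1) with $\sigma=s\|\tilde Y\|$. To bound their lengths, condition on $Y$ instead. Then $|w_i|^2=\sum_j(\tilde y_j'y_i)^2$ is a sum of independent terms, with mean at most $ns^2|y_i|^2$ and variance at most $ns^4|y_i|^4$. Hence

$$E\big(\max_i|w_i|^2\mid Y\big)\le ns^2\max_i|y_i|^2+\Big(\sum_ins^4|y_i|^4\Big)^{1/2}\le2ns^2\max_i|y_i|^2.$$

Write $\mu=E\max_i|y_i|^2$, and note that $E\|\tilde Y\|^2\le\mu+E\|O\|<\infty$. Combining these bounds gives

$$(E\|O\|)^2\le Cns^2(\mu+E\|O\|),$$

and Lemma 3 follows. □

## Appendix B. Construction of the clusters

We prove Lemma 4. A cluster will be the path of an increasing Markov chain that tries short jumps first and longer ones only when these fail. Arranging the jumps on a tree ensures that short jumps do not cross a suitably chosen point of any long gap.

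*One level.* For an integer $K\ge8$, put $D=\lceil\log K\rceil$ and

$$\gamma=\frac1{\pi K}\sum_{x=1}^{K-1}\frac{K-x}{x+D}\ge\frac1\pi\Big(\log\frac K{D+1}-1\Big).$$

Fix $K$ so large that

$$\gamma\ge\frac{(1-\eta)\log K}\pi,\qquad\frac1{1-\eta/2}+\frac2{\sqrt D}\le\frac1{1-\eta}.\tag{B.1}$$

Let $h_j=(1-\eta)\rho(K^j)$ for $j\ge j_0$, and $h_j=0$ otherwise. For $a,b\in\{1,\dots,K\}$, define

$$q_j(a,b)=\frac{h_j\,1_{\{a<b\}}}{\pi(b-a+D)},\qquad\beta_j(a)=1-\sum_bq_j(a,b),\qquad\alpha_j(b)=1-\sum_aq_j(a,b).$$

Choose $j_0$ so large that all $\alpha_j$ and $\beta_j$ take values in $[1-\eta/2,1]$. Their common total is

$$w_j=\sum_a\beta_j(a)=\sum_b\alpha_j(b)=K(1-\gamma h_j)\ge4.$$

*The measure.* Let $\ell=K^J\le d'<K^{J+1}$. Label the sites $i\le\ell$ in lexicographic order by digits $(a_J,\dots,a_1)$. A *block of level* $j$ consists of the $K^j$ sites sharing their digits above position $j$. Its $K$ sub-blocks of level $j-1$ are its *children*. Write $\beta_{<j}(i)=\prod_{l<j}\beta_l(a_l)$, and define $\alpha_{<j}(i)$ and $w_{<j}$ in the same way. Over any block of level $j-1$, both $\beta_{<j}$ and $\alpha_{<j}$ sum to $w_{<j}$.

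Suppose that $i<i'$, and that their highest differing digits are $a_j<b_j$. We call $i\to i'$ a jump of level $j$ and give it the weight

$$q(i,i')=q_j(a_j,b_j)\,\frac{\beta_{<j}(i)\,\alpha_{<j}(i')}{w_{<j}}.$$

The jumps of level $j$ from $i$ have total weight $\beta_{<j}(i)-\beta_{<j+1}(i)$. Those of level at most $j$ therefore have total weight $1-\beta_{<j+1}(i)$. The same holds for jumps into $i'$, with $\alpha$ in place of $\beta$. Define

$$\nu(\{i_1<\dots<i_p\})=\alpha_{<J+1}(i_1)\,q(i_1,i_2)\cdots q(i_{p-1},i_p)\,\beta_{<J+1}(i_p).$$

By induction on the site, the weights of all continuations to the right of a given site, including the final factor, sum to one. So do those to the left. This proves (i).

*Cluster sizes.* Summing over the first site shows that the total mass of $\nu$ is $w_{<J+1}=\ell/\mu$, where

$$\mu=\prod_{j\le J}(1-\gamma h_j)^{-1}\ge\exp\Big(\gamma\sum_{j\le J}h_j\Big)\ge c\exp\{(1-\eta)^2R(d')/\pi\}.$$

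The last step uses (B.1) and $R(d')\le\sum_{j=0}^J\rho(K^j)(\log K+K^{-j})$. Let $Q$ be the maximum of $k^2\nu\{\#\mathcal C\ge k\}$ over $k\le\ell$. By (i),

$$\ell=\int\#\mathcal C\,d\nu\le\int_0^\infty\min\{\ell/\mu,\,Q/x^2\}\,dx=2\sqrt{Q\ell/\mu}.$$

Thus $Q\ge\ell\mu/4\ge d'\mu/(4K)$, which proves (iii).

*Correlation across a gap.* In (ii) we may assume $t\ge1$ and $t+k\le\ell$. Let $K^p\le k<K^{p+1}$, and choose a multiple $s$ of $K^p$ with $t\le s<t+k$. Call a block *cut* if it contains both $s$ and $s+1$. There is at most one cut block of each level. Its level $j$ exceeds $p$, so

$$h_j\le h_*:=(1-\eta)\rho(k).$$

We regard $f$ as a function of $\mathcal C^-=\mathcal C\cap[1,s]$ and $g$ as a function of $\mathcal C^+=\mathcal C\cap(s,\ell]$. For $i\le s<i'$, the events $\{\max\mathcal C^-=i\}$ and $\{\min\mathcal C^+=i'\}$ have masses

$$e(i)=1-\sum_{x\le s}q(i,x),\qquad e'(i')=1-\sum_{x>s}q(x,i').$$

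Let $F(i)$ be $\sqrt{e(i)}$ times the average of $|f|$ on the first event. Define $G(i')$ similarly from $g$ and the second event. Jensen's inequality gives $|F|\le\|f\|_{L_2(\nu)}$ and $|G|\le\|g\|_{L_2(\nu)}$. The product form of $\nu$ gives

$$\int|fg|\,d\nu=\sum_{i\le s<i'}\frac{q(i,i')F(i)G(i')}{\sqrt{e(i)e'(i')}}=\sum_j\sum_{a<b}q_j(a,b)F_{j,a}G_{j,b}.\tag{B.2}$$

Here $j$ runs over the levels that have a cut block. If $B_{j,a}$ is the $a$th child of that block, then

$$F_{j,a}=\sum_{i\in B_{j,a},\,i\le s}\frac{\beta_{<j}(i)F(i)}{\sqrt{e(i)\,w_{<j}}},$$

and $G_{j,b}$ is defined symmetrically.

For $i\le s$, let $l(i)$ be the level of the smallest cut block containing $i$. Jumps from $i$ of higher level land beyond $s$, so

$$e(i)\ge\beta_{<l(i)+1}(i).$$

Put $F_l=(\sum_{l(i)=l}F(i)^2)^{1/2}$, so that $\sum_lF_l^2=|F|^2$.

If $B_{j,a}$ is not cut, its sites $i\le s$ have $l(i)=j$, and hence $e(i)\ge(1-\eta/2)\beta_{<j}(i)$. The Cauchy–Schwarz inequality gives

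$$\sum_{a:\,B_{j,a}\text{ not cut}}F_{j,a}^2\le\frac{F_j^2}{1-\eta/2}.\tag{B.3}$$

Let $F_j^*$ be the value of $F_{j,a}$ at the cut child, or zero if there is none. On that child, $e(i)\ge\beta_{<j}(i)$. The sum of $\beta_{<j}/w_{<j}$ over a block of level $l<j$ is at most $4^{-(j-1-l)}$. Grouping the sites by $l(i)$ and applying the Cauchy–Schwarz inequality, and then Young's convolution inequality, we get

$$F_j^*\le\sum_{l<j}2^{-(j-1-l)}F_l,\qquad\sum_j(F_j^*)^2\le4|F|^2.\tag{B.4}$$

The same bounds hold for the corresponding quantities $G_j$ and $G_j^*$.

Consider the terms of level $j$ in (B.2). If neither child is cut, a nonzero term has its two children on opposite sides of the cut. Hilbert's inequality says that the matrix $(1/(x+y))_{x,y\ge1}$ has norm $\pi$. By (B.3), these terms therefore sum to at most $h_*F_jG_j/(1-\eta/2)$.

The remaining terms lie in one row or one column of $q_j$, and each row or column has Euclidean norm at most $h_*/(\pi\sqrt D)$. By (B.3), they sum to at most

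$$\frac{\sqrt2\,h_*}{\pi\sqrt D}\big(F_j^*G_j+F_jG_j^*\big).$$

Summing over $j$ and using (B.4) and (B.1), we obtain

$$\int|fg|\,d\nu\le h_*\Big(\frac1{1-\eta/2}+\frac{4\sqrt2}{\pi\sqrt D}\Big)|F||G|\le\rho(k)\|f\|_{L_2(\nu)}\|g\|_{L_2(\nu)}.$$

This proves (ii). □

## References

[1] S. Jung, A. Sen, J. S. Marron, Boundary behavior in High Dimension, Low Sample Size asymptotics of PCA, J. Multivariate Anal. 109 (2012) 190–203.

[2] P. Hall, J. S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[3] S. Jung, J. S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. 37 (2009) 4104–4130.

[4] K. Hellton, M. Thoresen, When and why are principal component scores a good tool for visualizing high-dimensional data?, arXiv:1401.2781.

[5] D. Yoon, S. Jung, Adaptive reference-guided estimation of principal component subspace in high dimensions, arXiv:2411.15899.

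[6] D. Shen, H. Shen, H. Zhu, J. S. Marron, Surprising asymptotic conical structure in critical sample eigen-directions, arXiv:1303.6171.

[7] W. Wang, J. Fan, Asymptotics of empirical eigenstructure for high dimensional spiked covariance, Ann. Statist. 45 (2017) 1342–1374.

[8] Y. Nakayama, Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction, arXiv:2611.29058.

[9] K. Yata, M. Aoshima, PCA consistency for non-Gaussian data in high dimension, low sample size context, Comm. Statist. Theory Methods 38 (2009) 2634–2652.

[10] I. A. Ibragimov, A remark on the central limit theorem for dependent random variables, Teor. Verojatnost. i Primenen. 20 (1975) 134–140.

[11] M. Peligrad, Invariance principles for mixing sequences of random variables, Ann. Probab. 10 (1982) 968–981.

[12] S. A. Utev, Central limit theorem for dependent random variables, in: Probability Theory and Mathematical Statistics, Vol. II, Mokslas, Vilnius, 1990, pp. 519–528.

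[13] Q.-M. Shao, Maximal inequalities for partial sums of ρ-mixing sequences, Ann. Probab. 23 (1995) 948–965.

[14] R. C. Bradley, The central limit question under ρ-mixing, Rocky Mountain J. Math. 17 (1987) 95–114.

[15] K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. (2018) 6254–6289. Theorem numbering follows arXiv:1606.03557.

[16] E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. 21 (1913) 42–50.

[17] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, Probab. Surv. 2 (2005) 107–144.

[18] G. Last, M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[19] H. Helson, D. Sarason, Past and future, Math. Scand. 21 (1967) 5–16.

[20] A. N. Kolmogorov, Y. A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl. 5 (1960) 204–208.

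[21] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing, Cambridge University Press, 2012, pp. 210–268.

[22] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.
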